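# How often can contamination reverse SSD portfolio efficiency?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how often the second-order stochastic dominance (SSD) efficiency classification of a long-only portfolio can change when a distribution with $S$ scenarios for $N$ assets is gradually contaminated by $K$ additional scenarios. For $K=1$ there are at most two changes, and the known sufficient conditions for directional efficiency can be replaced by exact ones. This simple behavior ends at $K=2$. For fixed $N\ge3$ and $K\ge2$, the maximal number of changes is $\Omega(S^{N-2})$ and $O(S^{N-2+\varepsilon})$ for every $\varepsilon>0$. If $K=2$ and the returns of the tested portfolio have no ties, it is $\Theta(S^{\lfloor N/2\rfloor})$. The lower bounds hold for the equally weighted portfolio, equiprobable scenarios and arbitrarily small contamination. When $N$ is part of the input, testing resistance to two additional scenarios over a prescribed range of contamination is coNP-complete.

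**Keywords** Contamination technique · Stress testing · SSD portfolio efficiency · Parametric linear programming · Lower bounds

## 1 Introduction

Our subject is the efficiency of a fixed portfolio $\tau$ along the path of distributions

$$P_t=(1-t)P+tQ,\qquad 0\le t<1, \tag{1}$$

where

- $P$ gives probabilities $p_s>0$ to the *original* scenarios $r^1,\dots,r^S\in\mathbb R^N$ of asset returns,
- $Q$ gives probabilities $q_s>0$ to the *additional* scenarios $r^{S+1},\dots,r^{S+K}$,
- $\tau$ belongs to the set of portfolios $\Lambda=\{\lambda\in\mathbb R^N\mid \mathbf 1'\lambda=1,\ \lambda\ge0\}$.

A portfolio $\lambda$ *dominates* $\tau$ if $E(y-r\lambda)^+\le E(y-r\tau)^+$ for all real $y$, with strict inequality for some $y$. If no $\lambda\in\Lambda$ does so, $\tau$ is *efficient*. The *number of reversals* is the largest $n$ for which there are $n+1$ increasing values of $t\in(0,1)$ at which $\tau$ is alternately efficient and inefficient. We denote its maximum over all data by $\nu(N,S,K)$. The data have *no ties* if the $S+K$ numbers $r^s\tau$ are distinct, and $\nu^\circ(N,S,K)$ is the maximum over such data.

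Efficiency under a fixed distribution can be tested by linear programming; see Post (2003) and Kuosmanen (2004). Dupačová and Kopa (2012) brought the contamination technique, cf. Dupačová (1996), into this setting. For one additional scenario they called $\tau$ *directionally efficient (inefficient)* if it is efficient (inefficient) for all $t$ in some interval $[0,t_0]$, $t_0>0$. They gave sufficient conditions for both properties, and examples with a single change of classification at $t=0$. Dupačová and Kopa (2014) continued the analysis for first-order dominance.

Contamination bounds are useful because a few computations describe a whole range of $t$. We ask how far this can be taken for efficiency tests. For fixed $N\ge3$ and $K$, and $S\to\infty$, we obtain the following.

| Data | Maximal number of reversals | Theorems |
|---|---|---|
| $K=1$ | at most $2$ | 1 |
| $K=2$, no ties | $\Theta(S^{\lfloor N/2\rfloor})$ | 3, 4 |
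| $K\ge2$, ties allowed | $\Omega(S^{N-2})$ and $O(S^{N-2+\varepsilon})$ for all $\varepsilon>0$ | 2, 4 |

The last two rows are the main result. We are not aware of earlier bounds on this quantity.

The closest related work concerns linear programs with a scalar parameter in the matrix. Their hardness was proved by Bresler et al. (2022) and, using the construction of Matsui (1996), by Boveroux et al. (2026). The latter also observe that the case of one parametric row is easy. Theorem 5 adapts Matsui's idea to efficiency tests. Our exponents are related to those for planar shadows of polytopes (Amenta and Ziegler 1999) and of dual zonotopes (Rörig et al. 2009). Those results count vertices of a convex polygon, whereas we need alternations of feasibility. Moreover, a shadow of a polytope with $O(S)$ facets in our $N-2$ free variables has only $O(S^{\lfloor N/2\rfloor-1})$ vertices. The missing factor $S$ will come from a zigzag on a hyperboloid.

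Section 2 treats one additional scenario, Sect. 3 bounds the number of reversals, and Sect. 4 deals with complexity. The effect is already visible in a small instance.

**Example 1** Let $P$ be uniform on

$$(0,2,1),\quad(6,0,0),\quad(3,2,7),\quad(9,3,3),\quad(0,12,6),$$

let $Q$ be uniform on $(3,4,2)$ and $(6,6,9)$, and let $\tau=(\frac13,\frac13,\frac13)$. Then $\tau$ is inefficient exactly for $t\in\{\frac27,\frac49,\frac6{11}\}$, which gives six reversals. This is verified in Sect. 2.1. Section 3.2.1 explains how such isolated points can be widened to intervals.

## 2 Efficiency test and one additional scenario

### 2.1 Local efficiency test

Put $\theta=t/(1-t)$. The probabilities under $P_t$ are proportional to $\pi_s=p_s$ for $s\le S$ and $\pi_s=\theta q_s$ for $s>S$. We call the values of $y_s=r^s\tau$ the *levels*. Let $D\subset\mathbb R^{S+K}$ be the convex cone generated by the vectors $(r^s(e_i-\tau))_s$, $i=1,\dots,N$, where $e_i$ are the unit vectors. Its elements are the directions in which the returns of $\tau$ can be changed. For a level $y$ define

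$$G_y(d,\theta)=\sum_{s:\,y_s<y}\pi_sd_s+\sum_{s:\,y_s=y}\pi_s\min\{d_s,0\}=g_y(d)+\theta\,\tilde g_y(d). \tag{2}$$

Here $g_y$ collects the original scenarios and $\tilde g_y$ the additional ones. The next lemma is a primal form of the familiar first-order tests, cf. Post (2003). It uses the reduction to benchmark levels of Dentcheva and Ruszczyński (2003).

**Lemma 1** *Portfolio $\tau$ is inefficient under $P_t$ if and only if some $d\in D$ satisfies $G_y(d,\theta)\ge0$ at all levels and has $d_s\neq0$ for some $s$ with $\pi_s>0$.*

*Proof* Consider the inequalities

$$\sum_s\pi_s(y-y_s-\epsilon d_s)^+\le\sum_s\pi_s(y-y_s)^+,\qquad y\in\mathbb R. \tag{3}$$

It suffices to check them at the levels. Indeed, between consecutive levels the left side is convex and the right side is affine. Below the lowest level the left side is nondecreasing and the right side is zero. Above the highest level the right side has the largest possible slope. At a level $y$ and for small $\epsilon>0$, the right side minus the left side equals $\epsilon G_y(d,\theta)$.

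If $\lambda$ dominates $\tau$, put $d_s=r^s(\lambda-\tau)$. By convexity (3) holds for all $\epsilon\in[0,1]$, so $d$ has the stated properties.

Conversely, such a $d$ gives portfolios in $\Lambda$ satisfying (3) for all small $\epsilon>0$. If equality held for all $y$ and all these $\epsilon$, the distribution of returns would not depend on $\epsilon$. This is impossible, because $\sum_s\pi_s(y_s+\epsilon d_s)^2$ is strictly convex in $\epsilon$. □

Order the scenarios by their levels, and call the partial sums of $\pi_sd_s$ the *running sums*. At a level with a single scenario, $G_y$ is the smaller of the running sums before and after it. At any level, $G_y$ is at most the running sum after it. Hence the inequalities $G_y\ge0$ are equivalent to the following:

> (R) The running sum is nonnegative after each level with a single scenario, and $G_y\ge0$ at all other levels.

**Example 1 (continued)** Put $w_0=\lambda_1-\lambda_3$, $z=\lambda_2-\lambda_3$ and $\gamma=5\theta/2$. Five times the running sums are

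$$z-w_0,\quad 3w_0-z,\quad 3w_0-z+\gamma z,\quad 2w_0-3z+\gamma z,\quad 6w_0-5z+\gamma z,\quad z+\gamma z,\quad z-\gamma w_0 .$$

A nonzero solution of (R) has $w_0>0$, say $w_0=1$. Then (R) reads $1\le z\le3$, $z\ge\gamma$ and $\max\{3z-2,5z-6\}\le\gamma z$. On $[1,3]$ this maximum is at least $z^2$, with equality only at $1,2,3$. So a solution exists exactly for $\gamma\in\{1,2,3\}$.

### 2.2 Exact thresholds

Let $K=1$ and define

$$\theta^-=\sup\{\theta\ge0\mid \exists d\in D:\ d_{S+1}=-1,\ G_y(d,\theta)\ge0\ \forall y\},$$
$$\theta^+=\inf\{\theta\ge0\mid \exists d\in D:\ d_{S+1}=1,\ G_y(d,\theta)\ge0\ \forall y\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Since $d_{S+1}$ is fixed, both are linear programs once $\min\{d_s,0\}$ is replaced by a variable $u_s\le d_s$, $u_s\le0$. We also need the condition

> (E) Some nonzero $d\in D$ satisfies $d_{S+1}=0$ and $g_y(d)\ge0$ at all levels.

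It can be checked by linear programming, fixing one $d_s=\pm1$ at a time.

**Theorem 1** *Let $K=1$.*

1. *If* (E) *holds, $\tau$ is inefficient for all $t\in[0,1)$. Otherwise it is efficient at $t\in(0,1)$ if and only if $\theta^-<\theta<\theta^+$. In particular, $\nu(N,S,1)\le2$.*
2. *If $\tau$ is efficient under $P$, it is directionally efficient if and only if $r^{S+1}\tau\ge r^{S+1}\lambda$ for every $\lambda\in\Lambda$ with $r^s\lambda=r^s\tau$, $s=1,\dots,S$.*
3. *If $\tau$ is inefficient under $P$, it is directionally inefficient if and only if* (E) *holds, $\theta^->0$, or $\theta^+=0$.*

*Proof* Each $\tilde g_y(d)$ is zero or has the sign of $d_{S+1}$. Thus a solution $d$ in Lemma 1 remains a solution for all larger $\theta$ if $d_{S+1}\ge0$, and for all smaller positive $\theta$ if $d_{S+1}\le0$. Finite optimal values of feasible linear programs are attained. This proves parts 1 and 3.

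In part 2, a portfolio $\lambda$ violating the condition dominates $\tau$ for every $t>0$. Assume now that the condition holds. By efficiency under $P$, every $d\in D$ with all $g_y(d)\ge0$ has $d_1=\dots=d_S=0$. This excludes (E). It excludes $\theta^->0$, which would give such a $d$ with $g_y(d)>0$ at $y=y_{S+1}$. Finally, $\theta^+=0$ would give such a $d$ with $d_{S+1}=1$, and a small step in this direction violates the condition. Hence $\theta^-=0<\theta^+$. □

#### 2.2.1 Comment

Theorem 6 of Dupačová and Kopa (2012) requires the inequality in part 2 for all $\lambda\in\Lambda$. Only the portfolios that replicate $\tau$ under $P$ matter.

There is one more simple case, for any $K$. Suppose that all additional scenarios lie at lower levels than all original ones. Then the inequalities at the additional levels do not depend on $\theta>0$ and force $\sum_{s>S}q_sd_s\ge0$. So inefficiency persists as $t$ grows, and there is at most one reversal. Many reversals require additional scenarios that are not all worst cases for $\tau$.

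## 3 Bounds on the number of reversals

### 3.1 Parametric systems as efficiency tests

A function $g=\ell+\sum_{i=1}^h\min\{a_i,0\}$ with affine $\ell,a_1,\dots,a_h$ will be called *elementary of length* $1+h$. Let $m\ge1$ and $W=\prod_{i=1}^m[0,c_i]$ with $c_i>0$. Consider the system

$$w\in W,\qquad g(w)+\gamma V_b(w)\ge0\quad\text{for } g\in\mathcal G_b,\ b=0,1,2. \tag{4}$$

Here $V_0=0$, the functions $V_1,V_2$ are affine, and the $\mathcal G_b$ are finite families of elementary functions of total length $L$.

**Lemma 2** *Let $N=m+2$, $S\ge L+2m+2$, $K\ge2$, $\Theta>0$ and $t_0\in(0,1)$. Put $\kappa=\Theta(1-t_0)/t_0$. There are distributions $P,Q$, each with equiprobable scenarios, such that for $\tau=\mathbf 1/N$:*

- *for $t\in[0,t_0]$, $\tau$ is inefficient if and only if* (4) *is solvable at $\gamma=\kappa\theta\in[0,\Theta]$;*
- *for $t\in(t_0,1)$, inefficiency implies that* (4) *is solvable at $\gamma=\kappa\theta$.*

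*If all members of the $\mathcal G_b$ have length one, the data have no ties.*

*Proof* Use the coordinates $x_i=\lambda_i-\lambda_N$, $i<N$, which vanish at $\tau$. The scenario

$$r=y\mathbf 1'+\Big(\alpha_1,\dots,\alpha_{N-1},-\sum_i\alpha_i\Big)$$

gives $r\lambda=y+\sum_i\alpha_ix_i$. We may therefore prescribe the level $y_s$ and the linear form $d_s(x)$ of each scenario freely. As $\tau$ is relatively interior to $\Lambda$, all directions $x\in\mathbb R^{m+1}$ are available. Write $x=(w_0,w)$ and homogenize all affine functions using $w_0$.

We create scenarios in increasing order of levels. The running sum has the form $U+\theta V$, where $U$ comes from original scenarios and $V$ from additional ones. One original scenario at a new level can set $U$ to any linear form, and one additional scenario can do the same for $V$.

To *impose* $g=\ell+\sum_i\min\{a_i,0\}$, first set $U=\ell$. If $h>0$, then add $h$ original scenarios with $p_sd_s=a_i$ at a common new level. In (R) this produces $g+\theta V\ge0$ and the weaker inequality $\ell+\theta V\ge0$.

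Choose $C>\Theta\max_{b}\max_{w\in W}|V_b(w)|$ and proceed as follows.

1. Impose $w_i$ and $c_iw_0-w_i$ for $i=1,\dots,m$, and then all $g\in\mathcal G_0$.
2. Set $U=Cw_0$, then set $V=\kappa V_1$, and impose all $g\in\mathcal G_1$.
3. Set $U=Cw_0$, then set $V=\kappa V_2$, and impose all $g\in\mathcal G_2$.

This uses $L+2m+2$ original and two additional scenarios. Any remaining scenarios get $d_s=0$ and distinct higher levels.

The first inequalities imply $w_0\ge0$, and they force $x=0$ if $w_0=0$. So we can normalize $w_0=1$. Then some original $d_s$ is nonzero, since $U$ takes the value $C$. Condition (R) becomes (4) together with $C+\gamma V_b(w)\ge0$, $b=0,1,2$. These extra inequalities are redundant for $\gamma\le\Theta$. Lemma 1 completes the proof. □

### 3.2 Lower bounds

We need a piecewise linear function that touches a parabola many times. The next lemma combines the zigzag arrangements of Rörig et al. (2009) with a base-$M$ version of the sawtooth expansion of the square, cf. Yarotsky (2017).

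Let $\zeta(x)$ be the distance from $x$ to the nearest even integer. For $v\in[0,1]$ put $v^{(j)}=v$ if $j$ is even and $v^{(j)}=1-v$ if $j$ is odd. For integers $M\ge2$ and $k\ge1$ define

$$\Gamma(u,v)=\frac2{M^2}\sum_{j=0}^{M-1}\big(Mu-j-v^{(j)}\big)^+,$$

$$F_k(z_0,\dots,z_{k-1})=\sum_{i=1}^kM^{-2(i-1)}\,\Gamma(z_{i-1},z_i),\qquad z_k:=0 .$$

**Lemma 3** *On $[0,1]^2$, the function $\Gamma$ takes values in $[0,2]$ and is a maximum of $M+1$ affine functions. On $[0,1]^k$ we have $F_k\ge z_0^2$. For given $z_0\in[0,1]$, equality can be attained if and only if $M^kz_0$ is an even integer.*

*Proof* Clearly $0\le\Gamma\le(M+1)/M$. Put $x=Mu$. The numbers $j+v^{(j)}$ are nondecreasing in $j$. Therefore $M^2\Gamma$ is the maximum of the partial sums

$$H_i=2\sum_{j<i}\big(x-j-v^{(j)}\big),\qquad i=0,\dots,M.$$

These equal $2ix-i^2$ for even $i$ and $2ix-i^2+1-2v$ for odd $i$. In both cases

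$$H_i+v^2-x^2=(v^{(i)})^2-(x-i)^2. \tag{5}$$

Let $x\in[j,j+1]$ with $0\le j<M$. Then $v^{(j)}+v^{(j+1)}=1=|x-j|+|x-j-1|$. Hence (5) is positive for $i=j$ or for $i=j+1$, unless $v=\zeta(x)$. If $v=\zeta(x)$, it vanishes for these two indices. It is nonpositive for all other indices, because there $|x-i|\ge1$. We conclude that

$$\Gamma(u,v)+v^2/M^2-u^2\ge0,\quad\text{with equality if and only if } v=\zeta(Mu).$$

Now telescope:

$$F_k-z_0^2=\sum_{i=1}^kM^{-2(i-1)}\big[\Gamma(z_{i-1},z_i)+z_i^2/M^2-z_{i-1}^2\big]\ge0 .$$

Equality means that $z_i=\zeta(Mz_{i-1})$ for all $i$. Since $\zeta(M\zeta(x))=\zeta(Mx)$, this says $z_i=\zeta(M^iz_0)$. It is compatible with $z_k=0$ exactly when $M^kz_0$ is an even integer. □

In the next two theorems $N\ge3$, $K\ge2$ and $t_0\in(0,1)$ are arbitrary. The constructed $P$ and $Q$ each have equiprobable scenarios, and $\tau=\mathbf 1/N$.

**Theorem 2** *Let $M\ge2$ be an integer and $S\ge(N-2)(M+2)+4$. There are data with at least $M^{N-2}-1$ reversals in $(0,t_0]$. Hence $\nu(N,S,K)=\Omega(S^{N-2})$ for fixed $N$.*

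*Proof* Put $k=N-2$ and consider

$$z\in[0,1]^k,\qquad -F_k(z)+\gamma z_0\ge0,\qquad z_0-\gamma\ge0. \tag{6}$$

This is a system (4) with $V_1=z_0$ and $V_2=-1$. The function $-F_k$ is elementary of length $kM+1$, so $L=kM+2$.

Let $0<\gamma\le1$. A solution satisfies $z_0\ge\gamma$ and $z_0^2\le F_k\le\gamma z_0$. Thus $z_0=\gamma$ and $F_k=z_0^2$. By Lemma 3, system (6) is solvable if and only if $M^k\gamma$ is an even integer. Solvability therefore alternates along $\gamma=i/M^k$, $i=1,\dots,M^k$. Apply Lemma 2 with $\Theta=1$. □

For $M=2$ this gives $2^{N-2}-1$ reversals with only $4N-4$ original scenarios.

The proof represents $F_k$ by one large group of tied scenarios. Without ties, the terms of $F_k$ need variables of their own, which halves the exponent. To reach the exact exponent we also let the parameter itself generate the first zigzag.

**Theorem 3** *Let $k=\lfloor N/2\rfloor$, let $M\ge2$ be even, and let $S\ge k(M+1)+2N$. There are data without ties that have at least $M^k-1$ reversals in $(0,t_0]$. Hence $\nu^\circ(N,S,K)=\Omega(S^{\lfloor N/2\rfloor})$ for fixed $N$.*

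*Proof* For $N=3$ use (6) with $k=1$, and write its first inequality as $M+1$ affine ones by Lemma 3.

Let $N\ge4$. Take the $2k-2$ variables

$$\eta\in[0,2],\qquad z_0,\dots,z_{k-2}\in[0,1],\qquad u_1,\dots,u_{k-2}\in[0,2],$$

and one unused variable in $[0,1]$ if $N$ is odd. The constraints are

$$u_i\ge\Gamma(z_{i-1},z_i),\qquad i=1,\dots,k-2, \tag{7}$$

$$2^{1-j}\gamma+2^j\eta\ge4+z_0^{(j)},\qquad j=0,\dots,M, \tag{8}$$

$$\gamma\eta+\sum_{i=1}^{k-2}M^{-2(i-1)}u_i+M^{-2(k-2)}\Gamma(z_{k-2},0)\le2+z_0. \tag{9}$$

Expand each constraint containing $\Gamma$ into $M+1$ affine ones, and multiply the $j$-th inequality in (8) by $2^{j-1}$. We obtain a system (4) with $V_1=1$, $V_2=-\eta$ and $L=k(M+1)$, in which all lengths equal one.

Let $\gamma=2^j(1+\sigma)$ with $0\le j<M$ and $0\le\sigma<1$. We claim that the system is solvable if and only if $M^{k-1}\sigma$ is an even integer.

Take a solution and put $v=z_0^{(j)}$. From (7), (9) and Lemma 3,

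$$\gamma\eta\le2+z_0-F_{k-1}\le2+z_0-z_0^2=2+v-v^2. \tag{10}$$

Inequalities $j$ and $j+1$ of (8) give $2^j\eta\ge2-2\sigma+v$ and $2^j\eta\ge2-(\sigma+v)/2$. Multiplying them by $1+\sigma$, we get

$$\gamma\eta-(2+v-v^2)\ge\max\Big\{(v-\sigma)(v+2\sigma),\ \tfrac12(\sigma-v)(3-\sigma-2v)\Big\}.$$

The right side is positive unless $v=\sigma$, in which case it is zero. Comparison with (10) shows that $v=\sigma$ and $F_{k-1}=z_0^2$. Thus $M^{k-1}z_0$ is an even integer. Since $M$ is even and $z_0\in\{\sigma,1-\sigma\}$, so is $M^{k-1}\sigma$.

Conversely, let $M^{k-1}\sigma$ be an even integer. Choose $z_0$ with $z_0^{(j)}=\sigma$, and choose the other $z_i$ so that $F_{k-1}=z_0^2$. Make (7) tight and put $\eta=2^{-j}(2-\sigma)$. Then (9) holds with equality. The left side of inequality $j+l$ in (8) is

$$2^{1-l}(1+\sigma)+2^l(2-\sigma).$$

For $l=0$ and $l=1$ it equals $4+\sigma$ and $5-\sigma$, as required. For $l=-1$ and $l=2$ it equals $5+\frac72\sigma$ and $\frac{17}2-\frac72\sigma$, both at least $5$. For all other $l$ it is at least $8$. This proves the claim.

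Solvability now alternates along the $M^k$ points

$$\gamma=2^j(1+i/M^{k-1}),\qquad 0\le j<M,\quad 0\le i<M^{k-1},$$

taken in increasing order. Apply Lemma 2 with $\Theta=2^M$. □

#### 3.2.1 Comment

The reversals need not be confined to isolated values of $t$. Add a small constant $\delta>0$ to every $g$ in (4). At the finitely many values of $\gamma$ used above, the unsolvable systems remain unsolvable by compactness of $W$. The solvable ones become strictly solvable in the interior of $W$. Each of the alternating classifications then holds on an interval of positive length.

In Theorem 3 the reversals then also survive all sufficiently small perturbations of returns and probabilities. Such perturbations preserve the order of the levels, the strict solvability of (R), and the absence of a nonzero solution $x$ of (R).

### 3.3 Upper bounds

We use three standard results.

- *Upper bound theorem* (McMullen 1970). For fixed $n$, a polyhedron in $\mathbb R^n$ given by $\rho$ inequalities has $O(\rho^{\lfloor n/2\rfloor})$ vertices.
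- *Net theorem* (Haussler and Welzl 1987). For ranges of bounded VC-dimension and $0<\delta<\frac12$, every finite family has a subfamily of size $O(\delta^{-1}\log\delta^{-1})$ that meets every range containing more than a fraction $\delta$ of the family.
- *Tarski–Seidenberg theorem.* A subset of $\mathbb R$ defined by a first-order formula of bounded size, with arbitrary real coefficients, is a union of a bounded number of intervals. Points count as intervals.

A *simplex* in $\mathbb R^m$ will mean the convex hull of at most $m+1$ points. The vertex count in the next lemma follows an idea used for Minkowski sums by Weibel (2012).

**Lemma 4** *Fix $m$ and $B$. Let $\Pi\subset\mathbb R^m$ be a polytope given by at most $\rho$ inequalities, and let $A$ be a family of at most $\rho$ affine functions. Let each of $f_1,\dots,f_B$ be a minimum of at most $\rho$ affine pieces. Then $\Pi$ is a union of $O(\rho^m)$ simplices, on each of which every member of $A$ has a constant weak sign and every $f_b$ equals one of its pieces. If $A$ is empty, $O(\rho^{\lfloor(m+B)/2\rfloor})$ simplices suffice.*

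*Proof* Perturb all constant terms slightly and generically, relaxing the inequalities of $\Pi$. Divide the perturbed polytope into cells by prescribing the signs in $A$ and a minimizing piece of each $f_b$.

Three kinds of equations can hold at a point: tight inequalities of $\Pi$, zeros of members of $A$, and equalities between one minimizing piece of an $f_b$ and its other minimizing pieces. By genericity their gradients are linearly independent. So the cells are simple polytopes, and each vertex belongs to at most $2^m$ cells. Barycentric subdivision gives a number of simplices proportional to the number of vertices.

Suppose that a vertex satisfies $h$ equations of the first two kinds. They define one of $O(\rho^h)$ flats of dimension $m-h$. The remaining $m-h$ equations involve $j\le m-h$ of the functions $f_b$. The vertex thus lifts to a vertex of

$$\{(u,z)\mid u\text{ in the flat},\ z_b\le f_b(u)\text{ for these } j\text{ indices}\}.$$

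This polyhedron has $O(\rho^{\lfloor(m-h+j)/2\rfloor})=O(\rho^{m-h})$ vertices, so the total is $O(\rho^m)$. If $A$ is empty, every vertex lifts to a vertex of the single polyhedron $\{(u,z)\mid u\in\Pi,\ z_b\le f_b(u)\ \forall b\}\subset\mathbb R^{m+B}$. This gives the second bound.

Finally, let the perturbation tend to zero. Pass to a subsequence on which the number of simplices and their signs and pieces are constant, and their vertices converge. The limit simplices have the required properties. □

**Theorem 4** *For fixed $N\ge3$, $K\ge1$ and $\varepsilon>0$,*

$$\nu^\circ(N,S,K)=O\big(S^{\lfloor(N+K-2)/2\rfloor}\big),\qquad \nu(N,S,K)=O\big(S^{N-2+\varepsilon}\big).$$

*Proof* Put $m=N-2$. The $N$ generators of $D$ are linearly dependent, because $\sum_i\tau_i(e_i-\tau)=0$. By Carathéodory's theorem, every nonzero $d\in D$ is a positive multiple of a point in the convex hull of linearly independent generators. There are at most $2^N$ such hulls. Each avoids the origin and is an affine image of a fixed simplex $\Delta\subset\mathbb R^m$.

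A union of $n$ intervals causes at most $2n$ reversals. By Lemma 1 it therefore suffices to fix one hull and to bound the number of intervals forming

$$I=\{\theta>0\mid\exists u\in\Delta:\ G_y(d(u),\theta)\ge0\ \forall y\}.$$

*Data without ties.* The running sums fall into $K+1$ blocks, according to the number of additional scenarios already included. The first block does not involve $\theta$ and cuts out a polytope $\Pi\subset\Delta$. The others give inequalities $f_b+\theta V_b\ge0$, $b=1,\dots,K$. Here $V_b$ is affine and $f_b$ is a minimum of $O(S)$ affine functions.

By Lemma 4, $\Pi$ is a union of $O(S^{\lfloor(m+K)/2\rfloor})$ simplices on which all $f_b$ are affine. In barycentric coordinates, solvability on one simplex is a formula of bounded size in $\theta$. Each simplex thus contributes $O(1)$ intervals to $I$, which proves the first bound.

*General data.* There are at most $B=2K+1$ distinct functions $\tilde g_y$ in (2). Group the levels into blocks accordingly, and let $f_b$ be the minimum of the $g_y$ in block $b$. The conditions become $f_b+\theta\tilde g_b\ge0$, where each $\tilde g_b$ has a description of bounded size. The difficulty is that the $g_y$ are themselves piecewise affine. We subdivide $\Delta$ recursively by sampling, in the manner of Clarkson (1987), and sample a function $g_y$ only after it has become affine.

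An original scenario $s$ *crosses* a simplex $T\subset\Delta$ if $d_s$ takes both positive and negative values on $T$. A level is *settled* on $T$ if none of its original scenarios crosses $T$. In that case $g_y$ is affine on $T$. Fix a large integer $\omega$. We say that $T$ has *size* $n$ if

- (a) at most $n$ scenarios cross $T$, and
- (b) there is a list of at most $3\omega n$ settled levels such that, on $T$, each $f_b$ is the minimum of $g_y$ over the listed and the unsettled levels of its block.

The simplex $\Delta$ has size $S+K$. We claim that a simplex $T$ of size $n\ge B$ is a union of $O((\omega\log\omega)^m)$ simplices of size $n/\omega$, with a constant depending only on $m$ and $B$.

Put $\delta=1/(3\omega(m+1)^2)$. On affine functions $a$, consider the ranges $\{a\mid a(u)<0<a(u')\}$ and $\{a\mid a(u)<c\}$. They are intersections of at most two halfspaces in the space of coefficients, so their VC-dimension is bounded in terms of $m$. Choose a $\delta$-net for the crossing functions $d_s$. In each block with listed levels, choose also a $\delta$-net for the listed $g_y$. Apply Lemma 4 to $T$, the first net, and the minima of the other nets. Let $T'$ be one of the resulting $O((\omega\log\omega)^m)$ simplices.

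A scenario crossing $T'$ has opposite signs at two of its vertices. No member of the first net does so. Hence at most $(m+1)^2\delta n\le n/\omega$ scenarios cross $T'$, which is (a).

In each block with listed levels, the minimum of the net equals one function $g^*$ on $T'$. A listed function that is at least $g^*$ at all vertices of $T'$ is redundant once $g^*$ is kept. At a given vertex no member of the net is below $g^*$, so at most a fraction $\delta$ of the block's list is. The new list consists of

- the at most $B\le n$ functions $g^*$,
- the at most $(m+1)\delta\cdot3\omega n\le n$ listed functions that are below their $g^*$ at some vertex,
- the levels settled on $T'$ but not on $T$, of which there are at most $n$ by (a) for $T$.

Its length is at most $3n=3\omega(n/\omega)$. This proves (b) and the claim.

Choose $\omega$ so large that one step produces at most $\omega^{m+\varepsilon}$ simplices. After at most $1+\log_\omega(S+K)$ steps we have $O(S^{m+\varepsilon})$ simplices of size less than $B$. On each of them, every $f_b$ is a minimum of boundedly many elementary functions of bounded length. Each therefore contributes $O(1)$ intervals to $I$. □

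Theorems 2–4 together give, for fixed $N\ge3$ and $K\ge2$,

$$\nu^\circ(N,S,2)=\Theta\big(S^{\lfloor N/2\rfloor}\big),\qquad \lim_{S\to\infty}\frac{\log\nu(N,S,K)}{\log S}=N-2 .$$

## 4 Complexity of testing resistance

By Theorem 1, resistance to one additional scenario over a whole range of $t$ can be decided in polynomial time. Many reversals do not by themselves exclude such a test for two scenarios. The next theorem does, unless P = NP. Its gadget is a variant of the one in Matsui (1996).

**Theorem 5** *Fix a rational $t_0\in(0,1)$ and let $K=2$. For rational data, with $N$ and $S$ part of the input, deciding whether $\tau$ is efficient for all $t\in[0,t_0]$ is coNP-complete. Computing the number of reversals is #P-hard. Both hardness statements hold for equiprobable scenarios, no ties, and $\tau=\mathbf 1/N$ efficient under $P$.*

*Proof* Given a CNF formula in $n$ variables, take $\beta_i,u_i\in[0,1]$, $i=1,\dots,n$. Define affine functions of these variables by $z_n=Y_n=1$ and

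$$z_{i-1}=\frac{3\beta_i+z_i}4,\qquad Y_{i-1}=\frac{9\beta_i+6u_i+Y_i}{16}.$$

Note that $0<z_i\le1$. Require that the literals ($\beta_i$ or $1-\beta_i$) of each clause sum to at least one, and that

$$u_i\ge\beta_i+z_i-1\quad(i=1,\dots,n),\qquad Y_0\le\gamma z_0,\qquad z_0\ge\gamma .$$

This is a system (4) with all lengths equal to one. Every solution satisfies

$$\beta_iz_i-u_i\le\min\{\beta_iz_i,(1-\beta_i)(1-z_i)\}\le\beta_i(1-\beta_i).$$

Consequently

$$16(Y_{i-1}-z_{i-1}^2)=9\beta_i(1-\beta_i)-6(\beta_iz_i-u_i)+Y_i-z_i^2\ge3\beta_i(1-\beta_i)+Y_i-z_i^2 .$$

Thus $Y_0\ge z_0^2$, with strict inequality unless $\beta$ is binary. On the other hand, $Y_0\le\gamma z_0\le z_0^2$. So $\beta$ is a satisfying assignment and

$$\gamma=z_0=4^{-n}+3\sum_{i=1}^n4^{-i}\beta_i\in(0,1]. \tag{11}$$

Conversely, each satisfying assignment gives a solution at the value (11), with $u_i=\beta_iz_i$. Different assignments give different values.

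Apply Lemma 2 with $\Theta=2$; its construction takes polynomial time. Portfolio $\tau$ is inefficient at exactly one $t\in(0,t_0)$ for each satisfying assignment, and it is efficient at all other $t\in[0,1)$. The number of reversals is therefore twice the number of satisfying assignments. Counting these is #P-hard (Valiant 1979), and both hardness statements follow.

For membership in coNP, first test $t=0$ by linear programming. To certify inefficiency at some $t\in(0,t_0]$, guess the signs of the $d_s$ in Lemma 1 and a normalization $d_s=\pm1$. This gives a linear system in the nonnegative coefficients of the generators of $D$, with a matrix affine in $\theta$. As in Boveroux et al. (2026), guess a feasible basis. By Cramer's rule, its nonsingularity and feasibility at some $\theta\in(0,t_0/(1-t_0)]$ form a system of univariate polynomial inequalities of polynomial size. Real root isolation decides this system in polynomial time. □

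## 5 Conclusions

The directional analysis of SSD efficiency for one additional scenario can be made exact and global: the contamination parameters in $(0,1)$ at which a portfolio is efficient form an interval computable by linear programming. No such description exists for two additional scenarios. They already produce $S^{N-2+o(1)}$ reversals in the worst case, and no larger fixed number of scenarios raises this exponent. For two additional scenarios without ties, the exact order is $S^{\lfloor N/2\rfloor}$.

We have not removed the factor $S^\varepsilon$ from the general upper bound. For $K\ge3$ without ties, our results place the exponent between $\lfloor N/2\rfloor$ and $\min\{N-2,\lfloor(N+K-2)/2\rfloor\}$, and its value remains open where these differ.
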